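\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\Rew}{\mathsf{Reweight}}
\newcommand{\Find}{\mathsf{FindMixtureComponents}}

\begin{document}

\title{Learning Mixtures of Graphical Models\\ with a Single Eigendecomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
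\maketitle

\begin{abstract}
Anandkumar, Hsu, Huang and Kakade showed how to learn the pairwise marginals and the Chow--Liu trees of the components of a mixture of discrete graphical models, when the union of the component graphs has small separators and an isolated node. We give a short, self-contained proof of their theorem. The original argument performs a spectral decomposition for every node pair and every configuration of its separator. We diagonalize one matrix, use its left eigenvectors as signed weights on the samples, and read all marginals from the weighted samples. The perturbation analysis reduces to one matrix identity and a Gershgorin-type argument. For $r$ components, $p$ variables, $d$ symbols and separators of size $\eta$, the factor $p^{4\eta+4}d^{4\eta}r^{10}$ in the sample bound becomes $r^5\log p$. The argument also covers the original procedure and local separators. Our explicit constant involves the smallest mixing weight, which the original constant omits. We show that, when this weight is very small, the originally stated sample size is insufficient for every estimator.
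\end{abstract}

\section{Introduction}

A graphical model describes the dependencies among many variables by a graph. In a mixture of graphical models, a hidden class variable decides which graph and which parameters generate each observation. If the class of every sample were known, the algorithm of \citet{CL} would fit a tree to each class from its pairwise frequencies. The difficulty is to obtain these frequencies without the class labels.

\citet{AHHK}, referred to below as AHHK, solved this problem with polynomially many samples and in polynomial time. They assume that the union of the component graphs has small vertex separators, that certain probability matrices have full rank, and that one observed variable is independent of the others given the class. Their main theorem (Theorem~2 there) recovers the pairwise marginals of all components. Their Theorem~1 supplies the union graph beforehand, and their Theorem~3 deduces the trees.

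In this paper, we give a simpler proof of these results. AHHK use the isolated variable to match the class labels across many decompositions. We observe that it makes all but one of the decompositions unnecessary. A suitable function of the isolated variable has conditional mean one in a chosen class and zero in the others. It can therefore replace the missing class indicator in every frequency count.

\subsection{Summary of Results}

We keep the three stages of AHHK: a rank test for the union graph, estimation of pairwise marginals, and the Chow--Liu algorithm. The simplification is in the second stage, where nearly all the work lies. We stop their procedure at its first eigendecomposition. Each left eigenvector assigns a signed weight to each sample, and the normalized weighted frequencies estimate the marginals of one component.

This removes most of the original proof. There are no labels to align, and no conditional marginals to recombine. The left eigenvectors are themselves the weights, so no estimated eigenvector matrix is inverted. The estimator is a ratio, so their scale is irrelevant. An eigenvalue gap is needed for one matrix, instead of a family of $p^2(pd)^{2\eta}r$ matrices. The original analysis imports five matrix perturbation lemmas from \citet{AHK}. In their place we use a two-line fact and one short lemma. Both are proved in Appendix~\ref{app:perturb}, and Appendix~\ref{app:main} completes the proof of the main theorem.

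The shorter proof gives a better rate. With the spectral parameters of the model held fixed, as in AHHK, accuracy $\epsilon$ and failure probability $O(\delta)$ need
\[
O\big(r^5\delta^{-2}\epsilon^{-2}\log(p/\delta)\big)
\quad\text{samples, compared with}\quad
\widetilde O\big(p^{4\eta+4}d^{4\eta}r^{10}\delta^{-2}\epsilon^{-2}\big).
\]

The explicit constant printed in AHHK needs a correction. It suffices unless some mixing weight is below an explicit threshold smaller than $p^{-2\eta-2}$, and we prove this both for the shortened procedure and for the original one (Proposition~\ref{prop:original}). With no restriction on the weights, the printed statement fails for every estimator, already for a mixture of trees (Proposition~\ref{prop:lower}). These two propositions serve only to compare the statements. The main proof does not use them.

\subsection{Related Work}

\paragraph{Spectral Methods:} Recovering a latent variable from three conditionally independent views by diagonalization goes back to \citet{LRA} and \citet{Chang}, and is often called Jennrich's algorithm. Finite-sample analyses were given by \citet{MR} and \citet{AHK}. The matrix that we diagonalize, including its random direction, comes from the latter paper through AHHK. Later robustness proofs are due to \citet{GVX} and \citet{BCMV}; see \citet{Vij} for an exposition. These recover all the factors of a tensor, which is more than we need. Like them, we locate eigenvalues by the classical disc argument of Gershgorin and of \citet{BF}. Our Fact~\ref{fact:subspace} is an elementary case of the subspace bounds of \citet{Wedin}.

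\paragraph{Proxies and Reweighting:} It is well known that a latent variable can be handled by inverting the conditional law of a proxy. This is the effect restoration of \citet{KP}, the exclusive-view method of \citet{ChL}, and the anchor method of \citet{HHS}. Closest to our estimator is the work of \citet{BJR16,BJR17}. For conditionally independent measurements, they obtain weights from a diagonalization, estimate component moments by weighted averages, and derive asymptotic theory. We claim no novelty for reweighting itself. Our contributions are its use to collapse the argument of AHHK, the short finite-sample analysis, and the lower bound.

\paragraph{Mixtures of Graphical Models:} \citet{GMRS} identify mixtures of Bayesian networks without an isolated node, by aligning many calls to an oracle for product mixtures. \citet{MGRS} develop rank tests for directed graphs. \citet{SS} treat two components with shared interactions and a structured sequence of labels. These settings differ from ours. We know of no proof of the theorem of AHHK other than the original one.

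\section{System Model}

Let $V$ be a set of $p$ nodes. Each $v\in V$ carries a variable $Y_v$ with values in an alphabet $\Yc$ of size $d$. A distribution is \emph{Markov} on a graph if $Y_A$ and $Y_{A'}$ are independent given $Y_S$ whenever $S$ separates $A$ from $A'$.

A hidden variable $H\in[r]$ equals $h$ with probability $\pi_h$, and $\pmin:=\min_h\pi_h$. The component $P_h:=P(\,\cdot\mid H=h)$ is strictly positive and Markov on a graph $G_h$. A separator in the union graph $G_\cup:=\bigcup_hG_h$ is a separator in each $G_h$, so every component is Markov on $G_\cup$. We observe $n$ independent samples $y^1,\dots,y^n$ of $Y_V$.

We write $P(Y_A)$ for the vector of probabilities of $Y_A$, and call it the \emph{table} of $A$. For disjoint sets $A,A',S$, let
\[
M_{A,A',\{S;k\}}:=[P(Y_A=i,\,Y_{A'}=j,\,Y_S=k)]_{i,j}.
\]
Hats denote estimates, which for observable quantities are the empirical ones. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\sigma_i$ is the $i$th largest singular value, and $e_h$ is a coordinate vector. Logarithms are natural. We use Weyl's inequality $|\sigma_i(X)-\sigma_i(X')|\le\|X-X'\|$ freely.

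\section{Estimation of the Union Graph}

\paragraph{Intuition:} If $S$ separates $a$ from $b$ in $G_\cup$, then each component contributes a rank-one term to $M_{a,b,\{S;k\}}$. This matrix therefore has rank at most $r$.

\paragraph{Rank Test:} The test of AHHK, which we use unchanged, puts $(a,b)$ in $\hG_\cup$ when $\widehat\rho(a,b)>\xi$. Here $\widehat\rho$ is the empirical version of
\[
\rho(a,b):=\min_{S\subset V\setminus\{a,b\},\,|S|\le\eta}\ \max_k\ \sigma_{r+1}\big(M_{a,b,\{S;k\}}\big).
\]

\subsection{Conditions and Result for the Rank Test}

We number the assumptions as AHHK do. A prime marks a sample size that differs from theirs. Fix $\delta\in(0,1)$.

\begin{itemize}
\item[(A1)] \textbf{Components:} $d>r$ and $\pmin>0$.
\item[(A2)] \textbf{Separators:} Any two non-adjacent nodes of $G_\cup$ are separated by at most $\eta=O(1)$ nodes.
\item[(A3)] \textbf{Rank on Edges:} $\rho_{\min}:=\min_{(a,b)\in G_\cup}\rho(a,b)>0$.
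\item[(A4)] \textbf{Threshold:} $\xi=\rho_{\min}/2$.
\item[(A5$'$)] \textbf{Samples:} $n>4\rho_{\min}^{-2}\big(1+\sqrt{\log(p^{\eta+2}/\delta)}\big)^2$.
\end{itemize}

The bound in (A5$'$) is within the constant factor $8(\eta+2)$ of the one in AHHK. It allows for a union bound over the sets $S$, which their calculation omits.

\begin{theorem}[Union Graph]\label{thm:rank}
Under (A1)--(A5$'$), $\hG_\cup=G_\cup$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rank}.\end{proof}

\section{Estimation of the Mixture Components}

From now on $r\ge2$, since for $r=1$ the empirical marginals suffice.

\subsection{Reweighting by an Isolated Node}

Let $u$ be isolated in $G_\cup$, and put $V_0:=V\setminus\{u\}$. Let $\Phi\in\R^{d\times r}$ have columns $P_h(Y_u)$. We regard $x\in\R^d$ as a function on $\Yc$, so that $(\Phi^\top x)_j=\Ebb[x(Y_u)\mid H=j]$. Since $Y_u$ is independent of $Y_{V_0}$ given $H$, every $A\subset V_0$ satisfies
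\begin{equation}\label{eq:reweight}
\Ebb\big[x(Y_u)\,\one\{Y_A=q\}\big]=\sum_{j}\pi_j\,(\Phi^\top x)_j\,P_j(Y_A=q).
\end{equation}
If $\Phi^\top x=e_h$, the right side is $\pi_hP_h(Y_A=q)$. One such vector $x$ thus yields all the marginals of component $h$ on $V_0$.

\subsection{Finding the Weights by Spectral Decomposition}

A \emph{witness} for a pair $w=\{a,b\}\subset V_0$ is a node $c\in V_0\setminus w$ adjacent to neither $a$ nor $b$. Let $S$ be a smallest set separating $c$ from $w$. Then $u\notin S$. Also $|S|\le2\eta$, since we may unite separators for $(a,c)$ and $(b,c)$ and discard $a$ and $b$. Fix a configuration $k$ of $S$. For $m\in\R^{d^2}$, define
\[
M:=M_{u,c,\{S;k\}},\qquad
N(m):=\Big[\sum_q m(q)\,P(Y_u=i,\,Y_c=j,\,Y_w=q,\,Y_S=k)\Big]_{i,j}.
\]
Put $\mu_h:=P_h(Y_w\mid Y_S=k)$ and $B:=[P(H=h,Y_c=j,Y_S=k)]_{h,j}$. The variables $Y_u,Y_c,Y_w$ are independent given $(H,Y_S)$, so
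\begin{equation}\label{eq:factor}
M=\Phi B,\qquad N(m)=\Phi D(m)B,\qquad D(m):=\Diag\big(\langle m,\mu_1\rangle,\dots,\langle m,\mu_r\rangle\big).
\end{equation}
Suppose that $M$ has rank $r$. The equation $x^\top N(m)=\lambda x^\top M$ then says that $(D(m)-\lambda I)\Phi^\top x=0$. If the diagonal entries of $D(m)$ are distinct, this forces $\Phi^\top x$ to be a multiple of some $e_h$, as \eqref{eq:reweight} requires. This gives the following procedure.

\paragraph{Procedure $\Rew$:}
\begin{enumerate}
\item From $\hG_\cup$, choose one tuple $(u,w,c,S,k)$ as above, by a fixed rule.
\item Let $U,U'$ hold the top $r$ left and right singular vectors of $\hM$. Let $U_w$ hold the top $r$ left singular vectors of $\hM_{w,u,\{S;k\}}$. Draw $z$ uniformly from the unit sphere of $\R^r$, and set $m:=U_wz$.
\item Set $x_h:=U\ell_h$, where $\ell_1,\dots,\ell_r$ are the left eigenvectors of
\begin{equation}\label{eq:C}
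\hC(m):=\big(U^\top\hN(m)U'\big)\big(U^\top\hM U'\big)^{-1}.
\end{equation}
\item For each $h$ and each pair $A\subset V_0$, output the probability vector $\hP_h(Y_A)$ nearest to
\begin{equation}\label{eq:estimator}
\left[\frac{\sum_{i=1}^n x_h(y^i_u)\,\one\{y^i_A=q\}}{\sum_{i=1}^n x_h(y^i_u)}\right]_q .
\end{equation}
\end{enumerate}
The procedure uses two singular value decompositions, one $r\times r$ eigenproblem, and $O(p^2r)$ weighted tables. Its running time is polynomial in $n,p,d,r$, as is that of the rank test.

\subsection{Results for the Mixture Components}

\subsubsection{Assumptions}

\begin{itemize}
\item[(A6)] \textbf{Full Rank:} For each pair $w$, each $S$ disjoint from $w$ with $|S|\le2\eta$, and each $k$, the $r$ vectors $P_h(Y_w\mid Y_S=k)$ are linearly independent.
\item[(A7)] \textbf{Isolated Node:} $G_\cup$ has an isolated node $u$, and some pair in $V_0$ has a witness.
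\item[(A8)] \textbf{Spectral Bounds:} The following quantities are positive:
\begin{align*}
\rho_1&:=\min\sigma_r(M_{u,v,\{S;k\}}),&
\amin&:=\min\big\|P_h(Y_w\mid Y_S=k)-P_j(Y_w\mid Y_S=k)\big\|,\\
\rho_2&:=\min\sigma_r(M_{w,u,\{S;k\}}),&
\amax&:=\max\big\|P_h(Y_w\mid Y_S=k)\big\|.
\end{align*}
The extrema range over $h\ne j$, nodes $v$ or pairs $w$ in $V_0$, sets $S\subset V_0$ disjoint from them with $0\le|S|\le2\eta$, and all $k$. Put $\alpha:=\amax/\amin$ and $\kappa:=\sigma_1(\Phi)/\sigma_r(\Phi)$.
\item[(A9$'$)] \textbf{Samples:} For a given $\epsilon\in(0,\amax]$, the number $n$ satisfies $K_0\nu\le\epsilon$, where
\[
\nu:=\frac{1+\sqrt{\log(p^2/\delta)}}{\sqrt n},\qquad
K_0:=\frac{48\,\kappa\,\alpha\,r^{5/2}}{\delta\,\rho_1\,\pmin}+\frac{4\amax}{\rho_2}.
\]
\end{itemize}

The witness in (A7) is implicit in AHHK: their procedure skips every pair that has none. We need a witness for only one pair. The parameters in (A8) are theirs. The range $\epsilon>\amax$ is vacuous, because the zero vector is then an $\epsilon$-approximation of every pairwise marginal.

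\subsubsection{Guarantees for the Pairwise Marginals}

\begin{theorem}[Main Theorem]\label{thm:main}
Under (A1)--(A9$'$), with probability at least $1-3\delta$ there is a permutation $\tau$ of $[r]$ such that the output of $\Rew$ satisfies
\[
\big\|\hP_h(Y_a,Y_b)-P_{\tau(h)}(Y_a,Y_b)\big\|\le\epsilon
\qquad\text{for all }h\in[r]\text{ and all pairs }\{a,b\}\subset V_0 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\paragraph{Remarks:} The procedure $\Find$ of AHHK likewise returns only pairs in $V_0$. Pairs containing $u$ are treated in Appendix~\ref{app:u}.

The weight $\pmin$ is controlled by the parameters in (A8). Deleting the term of component $h$ from $M$ lowers the rank and moves $M$ by at most $\pi_h$, so $\pmin\ge\rho_1$. For fixed spectral parameters, (A9$'$) thus asks for $O(r^5\delta^{-2}\epsilon^{-2}\log(p/\delta))$ samples.

We now compare the explicit constants. Assumption (A9) of AHHK is
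\[
n>\frac{4K'^2}{\epsilon^2}\Big(1+\sqrt{\log(p^{2\eta+2}d^{2\eta}/\delta)}\Big)^2,
\]
where
\[
K':=\frac{1024\sqrt e\,\kappa^4\alpha r^5p^2(pd)^{2\eta}}{\delta\rho_1}\Big(1+\sqrt{2\log(r^2p^2(pd)^{2\eta}/\delta)}\Big)+\frac{48\sqrt r\,\kappa^2}{\rho_1}+\frac{2\amax}{\rho_2}.
\]

\begin{proposition}[The Original Sample Size and Procedure]\label{prop:original}
Assume (A1)--(A8), the original (A9) with $\epsilon\le\amax$, and
\begin{equation}\label{eq:proviso}
\pmin\ge\big(35\,\kappa^3r^{5/2}p^{2\eta+2}d^{\eta}\big)^{-1}.
\end{equation}
Then (A9$'$) holds. Moreover, with probability at least $1-4\delta$, the procedure $\Find$, as specified in Appendix~\ref{app:original}, satisfies the conclusion of Theorem~\ref{thm:main} on every pair that it processes. For $\eta=0$ this second claim does not need \eqref{eq:proviso}.
\end{proposition}
\begin{proof}See Appendix~\ref{app:original}.\end{proof}

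Some condition like \eqref{eq:proviso} is necessary. To pass from $P_h(Y_w\mid Y_S=k)$ to $P_h(Y_w)$, the original proof appeals to the observable probabilities $P(Y_S=k)$. What is needed is $P_h(Y_S=k)$, and this can be harder to estimate.

\begin{proposition}[The Mixing Weights Must Enter]\label{prop:lower}
There are fixed $p,d,r,\epsilon$ and, for each small $t>0$, two tree mixtures with the same union graph and the following properties. Both satisfy (A1)--(A3) and (A6)--(A8) with $\eta=1$ and $\rho_{\min}=\Omega(1)$. For $\delta=1/10$, both have $K'=O(t^{-2})$ and $K_0=O(t^{-3})$. Any estimator given the union graph and $o(t^{-6})$ samples attains the conclusion of Theorem~\ref{thm:main} with probability at most $1/2+o(1)$ on one of the two.
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

On this family, (A9) would promise success with probability $0.6$ from $O(t^{-4})$ samples, which is impossible. Our bound asks for $O(t^{-6})$ samples, which is the correct order.

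\subsubsection{Guarantees for the Tree Approximations}

Let $I_h(a,b)$ be the mutual information of $Y_a$ and $Y_b$ under $P_h$. Let $T_h$ be the spanning tree on $V_0$ of maximum $I_h$-weight. It is the structure of the maximum-likelihood tree approximation of $P_h$ \citep{CL}.

\begin{itemize}
\item[(A10)] \textbf{Information Gap:} There is $\vartheta>0$ such that $I_h(a',b')-I_h(a,b)\ge\vartheta$ whenever $(a,b)\notin T_h$ and $(a',b')$ is an edge of the path from $a$ to $b$ in $T_h$.
\item[(A11$'$)] \textbf{Samples:} (A9$'$) holds for some $\epsilon<1/e$ with $3d\epsilon\log(1/\epsilon)<\vartheta/2$.
\end{itemize}

These values of $\epsilon$ are exactly the admissible values of $\epsilon^{\mathrm{tree}}$ in AHHK.

\begin{theorem}[Trees]\label{thm:tree}
Under (A1)--(A11$'$), with probability at least $1-3\delta$, the Chow--Liu algorithm applied to the output of $\Rew$ returns $T_1,\dots,T_r$, up to their order.
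\end{theorem}
\begin{proof}See Appendix~\ref{app:tree}.\end{proof}

\section{Conclusion}

When one variable is independent of the rest given the class, one eigenproblem produces sample weights that unmix all the marginals at once. The graph is needed only to find one separated triplet. This gives a short proof of the theorem of AHHK, with a sample size logarithmic in the number of variables. It would be interesting to find an equally short argument for mixtures with no isolated node.

\appendix

\section{Analysis of the Rank Test: Proof of Theorem~\ref{thm:rank}}\label{app:rank}

We use the following standard bound, which appears in \citet{HKZ}.

\begin{fact}[Empirical Tables]\label{fact:conc}
For any $A\subset V$ and $s>0$, we have $\|\hP(Y_A)-P(Y_A)\|\le(1+\sqrt s)/\sqrt n$ with probability at least $1-e^{-s}$.
\end{fact}
\begin{proof}
The squared norm has mean at most $1/n$, so the norm has mean at most $1/\sqrt n$. Changing one sample moves the norm by at most $c=\sqrt2/n$. By the bounded differences inequality \citep{McD}, it exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/(nc^2))=\exp(-nt^2)$.
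\end{proof}

There are at most $p^{\eta+2}$ nonempty sets of at most $\eta+2$ nodes. By Fact~\ref{fact:conc} and (A5$'$), with probability at least $1-\delta$ all their tables have error less than $\rho_{\min}/2$. Each $M_{a,b,\{S;k\}}$ is a slice of such a table, and the spectral norm is at most the Frobenius norm. Hence $|\widehat\rho(a,b)-\rho(a,b)|<\rho_{\min}/2$ for all $a,b$. Since $\rho(a,b)$ is zero on non-edges and at least $\rho_{\min}$ on edges, the test is correct. \qed

\section{Analysis of Reweighting: Proofs of Theorems~\ref{thm:main} and~\ref{thm:tree}}

\subsection{Matrix Perturbation Analysis}\label{app:perturb}

\begin{fact}[Empirical Range]\label{fact:subspace}
Let $X$ have rank $r$, with $\sigma_r(X)\ge\rho$ and $\|\widehat X-X\|\le\nu\le\rho/4$. Let $U$ hold the top $r$ left singular vectors of $\widehat X$. Then each $v\in\range(X)$ satisfies $\|v-UU^\top v\|\le(2\nu/\rho)\|v\|$, and hence $\|U^\top v\|\ge\|v\|/2$.
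\end{fact}
\begin{proof}
We have $\|(I-UU^\top)X\|\le\sigma_{r+1}(\widehat X)+\nu\le2\nu$, and $v=Xy$ for some $y$ with $\|y\|\le\|v\|/\rho$.
\end{proof}

\begin{lemma}[Left Eigenvectors Are Weights]\label{lem:weights}
Let $M=\Phi B$ and $N=\Phi DB$, where $\Phi\in\R^{d\times r}$ has condition number $\kappa$ and $\sigma_r(M)\ge\rho>0$. Let $D$ be diagonal, with entries in $[-1,1]$ at mutual distances at least $\gamma>0$. Suppose that
\[
\|\hM-M\|\le\nu,\qquad\|\hN-N\|\le\nu,\qquad\theta:=\frac{12\kappa\nu}{\rho\gamma}\le\frac12 .
\]
Then the matrix $\hC$ formed from $\hM,\hN$ as in \eqref{eq:C} has $r$ distinct real eigenvalues. Its left eigenvectors $\ell_h$ can be ordered and scaled so that $x_h=U\ell_h$ satisfies
\[
\|\Phi^\top x_h-e_h\|\le\theta,\qquad\|x_h\|\le3/\sigma_r(\Phi).
\]
\end{lemma}
\begin{proof}
Since $\gamma\le2$, we have $\nu\le\rho/12$. Put $\Sigma:=U^\top\hM U'$ and $Q:=U^\top\Phi$. Then $\sigma_r(\Sigma)\ge\rho-\nu$. As $\range(\Phi)=\range(M)$, Fact~\ref{fact:subspace} gives $\sigma_r(Q)\ge\sigma_r(\Phi)/2$. Because $Q^{-1}U^\top N=DB=DQ^{-1}U^\top M$, we have the exact identity
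\begin{equation}\label{eq:identity}
E:=Q^{-1}\hC Q-D=\Big[Q^{-1}U^\top(\hN-N)-DQ^{-1}U^\top(\hM-M)\Big]U'\Sigma^{-1}Q .
\end{equation}
Therefore $\|E\|\le4\kappa\nu/\sigma_r(\Sigma)\le\theta\gamma/2\le\gamma/4$.

For $s\in[0,1]$, a left eigenvector $v$ of $D+sE$ with eigenvalue $\lambda$ satisfies
\begin{equation}\label{eq:residual}
\|(D-\lambda I)v\|\le\|E\|\,\|v\| .
\end{equation}
So $\lambda$ lies in one of the $r$ disjoint discs of radius $\|E\|$ about the entries of $D$. By continuity in $s$, each disc contains exactly one eigenvalue of $D+E$. That eigenvalue is real, since the disc also contains its conjugate.

Let $v$ be a real left eigenvector of $D+E$ for disc $h$, and let $v':=v-v_he_h$. By \eqref{eq:residual},
\[
(\gamma-\|E\|)\,\|v'\|\le\|E\|\,(|v_h|+\|v'\|),\qquad\text{so}\qquad\|v'\|\le\theta|v_h| .
\]
Scale $v$ so that $v_h=1$. Then $\ell_h:=Q^{-\top}v$ is a left eigenvector of $\hC$. It satisfies $\Phi^\top U\ell_h=v$ and $\|\ell_h\|\le\frac32\|Q^{-1}\|\le3/\sigma_r(\Phi)$.
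\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\gamma:=\delta\amin/r^{5/2}$ and $\theta:=12\kappa\nu/(\rho_1\gamma)$. Since $\amin\le2\amax$, we have $\gamma\le\amax\le1$. Assumption (A9$'$) reads
\begin{equation}\label{eq:budget}
\frac{4\theta\amax}{\pmin}+\frac{4\nu\amax}{\rho_2}\le\epsilon\le\amax .
\end{equation}
In particular, $\theta\le\pmin/4$ and $\nu\le\rho_2/4$.

\paragraph{Step 1: Sampling.} Let $(u,w,c,S,k)$ be the tuple that the fixed rule selects from the true graph. Consider the tables of
\[
\{c\}\cup S,\quad\{u,c\}\cup S,\quad\{u\}\cup w\cup S,\quad\{u,c\}\cup w\cup S,\quad\text{and}\quad\{u\}\cup A\ \ (A\subset V_0,\ |A|\le2).
\]
There are at most $5+\binom p2\le p^2$ of them. By Theorem~\ref{thm:rank} and Fact~\ref{fact:conc}, with probability at least $1-2\delta$ we have $\hG_\cup=G_\cup$ and all these tables have error at most $\nu$. Fix such a sample. Then $\hM$ and $\hM_{w,u,\{S;k\}}$ have error at most $\nu$. By Cauchy--Schwarz, so does $\hN(m)$ for every unit vector $m$.

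\paragraph{Step 2: The Gap.} The matrix $M_{w,u,\{S;k\}}$ has rank $r$, and its columns are combinations of $\mu_1,\dots,\mu_r$. Its range is therefore their span. Fact~\ref{fact:subspace} gives $\|U_w^\top(\mu_h-\mu_j)\|\ge\amin/2$ for $h\ne j$. For a fixed unit vector $v$, we have $\Pr(|\langle z,v\rangle|<t)\le t\sqrt r$.\footnote{For $r=2$ and $t\le1$, the probability is $(2/\pi)\arcsin t\le t$. For $r\ge3$, the density of $\langle z,v\rangle$ is at most $\Gamma(r/2)/(\sqrt\pi\,\Gamma((r-1)/2))\le\sqrt{r/(2\pi)}$.} So the entries $\langle z,U_w^\top\mu_h\rangle$ of $D(m)$ are at mutual distances at least $\gamma$, except with probability at most $\binom r2\cdot2\gamma\sqrt r/\amin\le\delta$.

\paragraph{Step 3: The Weights.} The entries of $B$ are nonnegative and sum to at most one. Hence $\|B\|\le1$ and $\sigma_r(\Phi)\ge\rho_1$. Lemma~\ref{lem:weights}, applied to \eqref{eq:factor}, gives after reordering and rescaling
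\[
\|\Phi^\top x_h-e_h\|\le\theta,\qquad\|x_h\|\le3/\rho_1 .
\]
The reordering defines $\tau$. The rescaling does not change \eqref{eq:estimator}.

\paragraph{Step 4: The Marginals.} Let $A\subset V_0$ be such that the table of $\{u\}\cup A$ has error at most $\nu$. Let $\beta\ge\gamma$ be an upper bound on all the norms $\|P_j(Y_A)\|$. Let $f_A$ be the vector indexed by $q$ whose entries are the empirical versions of \eqref{eq:reweight} with $x=x_h$. The vector \eqref{eq:estimator} is then $f_A/f_\emptyset$. By \eqref{eq:reweight},
\[
\|f_A-\pi_hP_h(Y_A)\|\le\theta\beta+\|x_h\|\,\nu\le\theta\beta+\tfrac14\theta\gamma\le\tfrac54\theta\beta .
\]
The case $A=\emptyset$, $\beta=1$ gives $|f_\emptyset-\pi_h|\le\frac54\theta$, so $f_\emptyset\ge\frac58\pi_h$. Therefore
\begin{equation}\label{eq:final}
\Big\|\frac{f_A}{f_\emptyset}-P_h(Y_A)\Big\|
\le\frac{\|f_A-\pi_hP_h(Y_A)\|+|f_\emptyset-\pi_h|\,\beta}{f_\emptyset}\le\frac{4\theta\beta}{\pi_h}.
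\end{equation}
For a pair $A$ we may take $\beta=\amax$, and the bound is at most $\epsilon$ by \eqref{eq:budget}. Projecting onto the convex set of probability vectors does not increase the error. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

Since $\vartheta\le\log d$ and $x\log(1/x)$ increases on $(0,1/e)$, the condition on $\epsilon$ in (A11$'$) forces $\epsilon<1/(6d)$. As $\amax\ge1/d$, the requirement $\epsilon\le\amax$ is automatic.

Two laws on $L$ points at total variation distance $T$ have entropies that differ by at most $T\log(L-1)-T\log T-(1-T)\log(1-T)$; see \citet{Zhang} or \citet[Theorem~3]{Sason}. This is at most $T\log(eL/T)$, which increases with $T\in(0,1]$.

On the event of Theorem~\ref{thm:main}, each estimated pair table and its two marginals are within total variation distance $d\epsilon/2$ of the truth. Taking $L=d^2,d,d$ and using $8e^3d\le\epsilon^{-3}$, we see that each mutual information has error at most
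\[
\frac{d\epsilon}{2}\log\frac{8e^3d}{\epsilon^3}\le3d\epsilon\log\frac1\epsilon<\frac\vartheta2 .
\]
Under the estimated weights, each pair outside $T_h$ is thus the strictly lightest edge of the cycle that it closes in $T_h$. Such an edge belongs to no maximum-weight spanning tree. \qed

\section{Extensions}

\subsection{Graphs with Sparse Local Separators}

Say that $S$ \emph{$\zeta$-separates} a node $c$ from a set $w$ if
\[
\|P_h(Y_c\mid Y_w=q,Y_S=k)-P_h(Y_c\mid Y_S=k)\|_1\le\zeta\qquad\text{for all }h,q,k .
\]
This is the form in which AHHK use correlation decay in their Theorems~4 and~5. Their hypothesis puts each of the two conditional laws within the decay rate of its counterpart in the model truncated to a ball around $c$. For a local separator the two counterparts coincide, so $\zeta$ can be taken to be twice the largest decay rate.

\begin{theorem}[Local Separators]
In place of (A2), suppose that any two non-adjacent nodes are $\zeta$-separated by at most $\eta$ nodes, where $\zeta<\rho_{\min}$. Let $\Rew$ use a set $S\subset V_0$ with $|S|\le2\eta$ that $\zeta$-separates $c$ from $w$. Then Theorems~\ref{thm:rank}--\ref{thm:tree} hold with $\xi=(\rho_{\min}+\zeta)/2$, with $\rho_{\min}-\zeta$ in place of $\rho_{\min}$ in (A5$'$), and with the condition $K_0(\nu+\zeta)\le\epsilon$ in (A9$'$).
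\end{theorem}
\begin{proof}
Replacing $P_h(Y_c\mid Y_w,Y_S)$ by $P_h(Y_c\mid Y_S)$ makes the separation exact. It moves the joint table by at most $\zeta$ in $\ell_1$ norm, and hence in Euclidean norm. Thus $\rho(a,b)\le\zeta$ on non-edges, and Appendix~\ref{app:rank} applies with the new threshold. Likewise, $\|N(m)-\Phi D(m)B\|\le\zeta$ for unit $m$. Appendix~\ref{app:main} uses separation only through this factorization, so it applies with $\nu+\zeta$ in place of $\nu$.
\end{proof}

\subsection{Pairs Containing the Isolated Node}\label{app:u}

We work on the event of Theorem~\ref{thm:main}, in the notation of its proof. The argument of Lemma~\ref{lem:weights} also gives a right eigenvector $v$ of $D+E$ for disc $h$, with $\|v-e_h\|\le\theta$. Then $Qv$ is a right eigenvector of $\hC$, so $g:=UQv$ is computable up to scale.

Put $\Delta:=\hM-M$ and $y:=U'\Sigma^{-1}Qv$. Then $\|y\|\le2\|\Phi\|/\rho_1$ and $g=\hM y=\Phi By+\Delta y$. Hence $By=v-Q^{-1}U^\top\Delta y$ is within $4\theta/3$ of $e_h$. We have $\|\Phi\|\le\sqrt r$ and $\one^\top\Phi=\one^\top$, and the table of $\{c\}\cup S$ gives $\|\one^\top\Delta\|\le\nu$. It follows that both $\|g-\Phi e_h\|$ and $|\one^\top g-1|$ are at most $\frac32\sqrt r\,\theta\le\frac12$.

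So $g/\one^\top g$ is within $6\sqrt r\,\theta$ of $P_h(Y_u)$. By \eqref{eq:final} with $A=\{a\}$ and $\beta=1$, its tensor product with $\hP_h(Y_a)$ is within $10\theta/\pmin\le3\epsilon/\amax$ of $P_h(Y_u,Y_a)$. Applying the theorem with accuracy $\epsilon\amax/3$ therefore covers all pairs in $V$.

\section{Analysis of the Original Procedure: Proof of Proposition~\ref{prop:original}}\label{app:original}

Assumption (A9) gives $K'\nu<\epsilon/2$. Since $48\cdot35<1024\sqrt e$, condition \eqref{eq:proviso} makes the first term of $K'$ at least $d^\eta$ times the first term of $K_0$. Hence $K_0\le2K'$, and (A9$'$) holds.

\paragraph{The Procedure:} $\Find$ draws a random orthonormal basis $z_1,\dots,z_r$. Its first decomposition is that of $\Rew$ with $z=z_1$. Let $R^{-1}$ have rows $\ell_h^\top$. For every pair $w$ with a witness, and every configuration $k$ of its separator, the procedure forms the corresponding $U'$, $U_w$ and $\hC(\cdot)$. It estimates $\mu_h$ by
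\[
\widehat\mu_h:=\sum_{l=1}^r\big(R^{-1}\hC(U_wz_l)R\big)_{hh}\,U_wz_l ,
\]
and finally averages over $k$.

We fix two details of the pseudocode. First, $R$ is expressed in the basis $U$, so we keep $U$ from the first decomposition along with $R$. If $U$ were recomputed, $R$ would in general fail to diagonalize the later matrices even with exact statistics. Second, the pseudocode leaves the averaging weights $P_h(Y_S=k)$ to an overdetermined matrix equation. We estimate them by $\hP_h(Y_S)$ from \eqref{eq:estimator}.

\paragraph{Conditional Marginals:} At most $2p^2$ tables are now used: that of $\{u\}$ and, for each pair, those of $\{u\}\cup S$, $\{u,c\}\cup S$, $\{u\}\cup w\cup S$ and $\{u,c\}\cup w\cup S$. They all have error at most $\nu$, except with probability $2\delta$. With $\gamma,\theta$ as before, (A9) alone gives
\begin{equation}\label{eq:budget2}
7\sqrt r\,\theta\amax+2\nu\amax/\rho_2\le K'\nu<\epsilon/2\le\amax/2 .
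\end{equation}
So $\sqrt r\,\theta\le1/2$ and $\nu\le\rho_2/4$, and Steps~2 and~3 of Appendix~\ref{app:main} apply. Including the rank test, the failure probability is at most $4\delta$. The matrix $J:=R^{-1}Q$ has rows $x_h^\top\Phi$, so $\|J-I\|\le\sqrt r\,\theta$. Rescaling the $\ell_h$ does not affect $\widehat\mu_h$.

For any later tuple, $\sigma_r(MU')\ge\rho_1-2\nu$. The map $U^\top$ shrinks vectors in $\range(\Phi)$ by at most half, so $\sigma_r(U^\top\hM U')\ge\rho_1/2-2\nu\ge\rho_1/3$. For every unit $m$, identity \eqref{eq:identity} then gives $\|E\|\le12\kappa\nu/\rho_1\le\theta\amax$. With $D=D(m)$, we obtain
\[
\|R^{-1}\hC(m)R-D\|=\big\|\big[(J-I)D-D(J-I)+JE\big]J^{-1}\big\|\le7\sqrt r\,\theta\amax .
\]
By linearity, $\langle m,\widehat\mu_h\rangle=(R^{-1}\hC(m)R)_{hh}$ for $m\in\range(U_w)$. Hence $\|\widehat\mu_h-U_wU_w^\top\mu_h\|\le7\sqrt r\,\theta\amax$. Fact~\ref{fact:subspace} and \eqref{eq:budget2} now give $\|\widehat\mu_h-\mu_h\|<\epsilon/2$.

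\paragraph{Averaging:} If $\eta=0$, then $S=\emptyset$ and we are done. Otherwise \eqref{eq:proviso} gives $4d^\eta\theta\amax/\pmin\le K'\nu<\epsilon/2$. In particular $\theta\le\pmin/4$, so \eqref{eq:final} applies with $A=S$ and $\beta=1$. It bounds the $\ell_1$ error of $\hP_h(Y_S)$ by $4d^\eta\theta/\pmin$. Since $\|\mu_h\|\le\amax$ for every $k$, averaging with these weights adds at most $\epsilon/2$ to the error. \qed

\section{A Lower Bound: Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\paragraph{Construction:} The graph consists of an isolated node $u$ and a star with center $s$ and leaves $a,b,c$. There are $r=6$ components, indexed by $0,\dots,5$. The alphabet is $[7]\times\{\pm1\}^7$. We write the symbol at a star node $v$ as a label $L_v$ followed by signs $\chi_v,\omega_v^0,\dots,\omega_v^5$.

Define a reference law $\mathbb Q$ on the star as follows. The label $L_s$ is uniform. Each leaf independently copies it with probability $1/2$, and otherwise draws a uniform label. All signs are uniform and independent of everything else. With products over the four star nodes, let
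\[
f_j:=\prod_v\Big(1+\frac{j\chi_v}{6}\Big)\big(1+t^2\omega_v^j\big)\quad(1\le j\le5),\qquad
F_g:=g\prod_v\Big(1+\frac{t\omega_v^0}{g}\Big)\quad\big(g=L_s\text{ or }L_s+1\big).
\]
Under $\mathbb Q$, the functions $f_j$, $F_{L_s}$, $F_{L_s+1}$ have means $1$, $4$, $5$. Fix linearly independent, strictly positive laws $\varphi_0,\dots,\varphi_5$ for $Y_u$. Let $c_j:=(-1)^{j+1}\binom5j$, so that $\sum_{j=1}^5c_j=1$. The two models are
\[
P:=\frac{\mathbb Q}{5+5t}\Big[t\varphi_0F_{L_s+1}+\sum_{j=1}^5\varphi_jf_j\Big],\qquad
P':=\frac{\mathbb Q}{5+5t}\Big[t\varphi_0F_{L_s}+\sum_{j=1}^5(\varphi_j+tc_j\varphi_0)f_j\Big].
\]
Both have total mass one. For small $t$, each of the six terms is positive and factorizes over the graph. After normalization, these terms are the components, and $\pmin=\Theta(t)$.

\paragraph{The Assumptions Hold:} In either model, for any $S,k$ and any star node $v\notin S$,
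\[
\Ebb[\chi_v\mid H=j,Y_S=k]=\frac j6,\qquad
\Ebb\big[\omega_v^i\,\one\{H=j,Y_S=k\}\big]=\begin{cases}\Theta(t^2),&i=j,\\0,&i\ne j.\end{cases}
\]
The first relation gives $\amin=\Omega(1)$, and the second gives (A6). The second also shows that $M_{u,v,\{S;k\}}$, multiplied on the right by a fixed matrix, equals $\Phi\Diag(\Theta(t^2))$. The same holds with a pair in place of $v$. As $t\to0$, $\Phi$ tends to a matrix of full column rank. Hence $\kappa=O(1)$ and $\rho_1,\rho_2=\Omega(t^2)$, so $K'=O(t^{-2})$ and $K_0=O(t^{-3})$.

At $t=0$, the labels on the star have law $\mathbb Q$ and are independent of everything else. For an edge $(s,v)$, the matrix $[P(L_s=i,L_v=i',Y_S=k)]_{i,i'}$ is then a positive diagonal matrix times $\frac12I+\frac1{14}\one\one^\top$. It has rank $7=r+1$, and it arises from $M_{s,v,\{S;k\}}$ by summing rows and columns. By continuity, $\rho_{\min}=\Omega(1)$. Assumptions (A1), (A2) and (A7) are immediate.

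\paragraph{The Models Are Close:} Expanding the product gives $F_{L_s+1}-F_{L_s}=1+O(t^2)$. The polynomial $j\mapsto\prod_v(1+j\chi_v/6)$ has degree four, so its fifth finite difference vanishes. This gives $\sum_jc_jf_j=1+O(t^2)$. Therefore
\[
P-P'=\frac{t\,\varphi_0\,\mathbb Q}{5+5t}\Big[F_{L_s+1}-F_{L_s}-\sum_{j=1}^5c_jf_j\Big]=O(t^3).
\]
All point probabilities are $\Omega(1)$, so $\mathrm{KL}(P\|P')\le\sum(P-P')^2/P'=O(t^6)$. By Pinsker's inequality, the laws of $n=o(t^{-6})$ samples are at total variation distance $o(1)$.

\paragraph{The Components Are Not:} In component $0$, the event $L_s=7$ has probability $8/35$ under $P$ and $1/4$ under $P'$. The probabilities of $L_a=7$ thus differ by $3/280$. Every other component of $P'$ differs from component $0$ of $P$ by at least $1/6$ in the mean of $\chi_a$. So, for some $\epsilon>0$ independent of $t$, the table $P_0(Y_a,Y_b)$ is at distance more than $2\epsilon$ from every $P'_j(Y_a,Y_b)$. No output is $\epsilon$-accurate for both models, and the two success probabilities sum to at most $1+o(1)$. \qed

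\medskip
The pair $\{a,b\}$ has the witness $c$, so it is among those that the original procedure estimates.

\end{document}
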